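\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Tracking Control of Euler--Lagrange Systems under Time-Varying State and Input Constraints: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh and Bhasin state that a saturated adaptive controller keeps an uncertain Euler--Lagrange (E--L) system within time-varying state and input envelopes whenever an offline feasibility condition holds. We show that this theorem is false as printed, and we give a short proof of a corrected version. The plant class, initial conditions, gains and adaptive law are retained. The saturation map is modified and the feasibility condition receives three corrections; counterexamples show that none of these four changes can be omitted. The proof uses one quadratic function and requires no barrier function and no estimate of the parameter or saturation error. It gives global existence, constraint satisfaction and, for bounded envelopes, bounded signals, also under bounded disturbances. We further prove that the unmodified controller meets the constraints under a stronger condition on the gain and the input bound.
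\end{abstract}

\section{Introduction}
\subsection{Motivation}
A robot whose position, velocity and torque limits change during a task should be certified before it moves. Theorem~1 of Ghosh and Bhasin \cite{gb} offers such a certificate for uncertain E--L systems, in the form of a scalar inequality between the prescribed envelopes. Since safety rests on this inequality, its proof should be easy to check.

\subsection{State of the Art: Barrier-Based Adaptive Control}
Barrier Lyapunov functions (BLFs) enforce static \cite{blf} and time-varying \cite{tvblf} constraints by diverging at the boundary of the safe set. They were combined with saturated adaptive control of E--L systems in \cite{acc} for constant bounds and in \cite{gb} for time-varying bounds. The analysis in \cite{gb} differentiates a logarithmic barrier, cancels the parameter error through the adaptive law, and dominates the saturation error by a polynomial in the filtered tracking error $r$.

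\subsection{What if the inertia matrix is not a multiple of the identity?}
The constraint on $r$ is a Euclidean ball, whereas the level sets of the energy $r^\top Mr$ are ellipsoids of unknown shape. A trajectory can therefore lose energy and still leave the ball. The barrier of \cite{gb} does not detect this, and Section~\ref{sec:ex} shows that the controller can indeed fail. Our remedy is to centre a small energy ellipsoid at the initial value of the normalized error. Whatever its shape, a sufficiently small ellipsoid lies inside the ball.

\subsection{State of the Art: Robust Control with Bounded Inputs}
The ingredients of this remedy are known. Unit-vector feedback with a boundary layer goes back to \cite{cl,ss}, and the energy of the filtered error to \cite{sl}. Starting on the sliding surface is the principle of integral sliding mode control \cite{us}. Kashyap \emph{et al.} \cite{kashyap} likewise subtract the initial error before applying an energy estimate to a constrained E--L system. Letting a safeguarding feedback take over through an activation function appears, for example, in \cite{bold}.

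Feasibility inequalities for saturated funnel control were given for linear systems in \cite{hopfe}. Closer to our setting, Das and Jagtap \cite{das} treat componentwise exponential funnels under componentwise hypotheses on $M^{-1}$. Dong, Guo and Berger \cite{dong} treat norm bounds by radial feedback, comparing the smallest input gain with the largest drift acceleration. Theorem~\ref{thm:orig} below is an estimate of the latter type. The condition of Theorem~\ref{thm:main} compares torques directly and, like that of \cite{gb}, does not involve the condition number of $M$.

\subsection{Contribution}
The printed statement of \cite[Theorem~1]{gb} is false, so we do not prove it verbatim. Under the plant properties and initial conditions of \cite{gb}, we establish the following.
\begin{enumerate}
\item With a modified saturation map and a corrected feasibility condition, the constraints hold for all positive-definite gains, and the signals are bounded if the envelopes are (Theorem~\ref{thm:main}). The whole proof consists of Lemma~\ref{lem}, the bound \eqref{fbound} and the inequality \eqref{key}.
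\item The unmodified controller meets the constraints under a stronger feasibility condition that involves the gain (Theorem~\ref{thm:orig}).
\item The unmodified controller can fail with an arbitrarily large input bound. Moreover, if any one of our three corrections is omitted, the feasibility condition accepts constraints that no input can meet (Section~\ref{sec:ex}).
\end{enumerate}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\lambda_{\min}\{A\}$, $\lambda_{\max}\{A\}$ for the extreme eigenvalues of a symmetric matrix $A$. Each subscripted $\phi$ is a positive $C^1$ function on $[0,\infty)$. Inequalities between such functions are meant for all $t\ge0$.

\section{Problem Formulation}
The plant is
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau+d,
\label{plant}
\end{equation}
where $q,\tau\in\mathbb R^n$, $M$ is $C^1$, and $V_m,G_r,F_d$ are continuous. The disturbance $d(t)$ is continuous with $\|d\|\le\bar d$. The main theorem of \cite{gb} concerns $\bar d=0$. A $C^2$ reference $q_d$ is to be tracked subject to the following requirements.

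\smallskip
\noindent\textbf{State constraints:}
\begin{equation}
\|q(t)\|<\phi_q(t),\qquad \|\dot q(t)\|<\phi_{\dot q}(t).
\label{state}
\end{equation}
\noindent\textbf{Input constraint:}
\begin{equation}
\|\tau(t)\|\le\phi_\tau(t).
\label{input}
\end{equation}
We call the envelopes \emph{bounded} if $\phi_q,\phi_{\dot q},\phi_\tau$ are bounded. The boundedness argument of \cite{gb} uses this tacitly.

For a constant $\alpha>0$, define the errors
\[
e\triangleq q-q_d,\qquad r\triangleq\dot e+\alpha e .
\]
As in \cite{gb}, the following properties hold throughout, with known positive constants.

\begin{property}\label{p1}
$M$ is symmetric and $k_{m_1}I\preceq M\preceq k_{m_2}I$.
\end{property}
\begin{property}\label{p2}
$\|V_m\|\le k_v\|\dot q\|$, $\|G_r\|\le k_g$ and $\|F_d\|\le k_{f_1}+k_{f_2}\|\dot q\|$.
\end{property}
\begin{property}\label{p3}
$\dot M-2V_m$ is skew-symmetric.
\end{property}
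\begin{property}\label{p4}
There are a known continuous regressor $Y(q,\dot q,\dot e,r,\ddot q_d)$ and an unknown constant vector $\theta$, with $\|\theta\|<\bar\theta$, such that
\[
Y\theta=M(\alpha\dot e-\ddot q_d)+V_m(r-\dot q)-F_d-G_r .
\]
\end{property}

\section{Proposed Methodology}
\subsection{Constraint Transformation}
The next two assumptions are also those of \cite{gb}.

\begin{assumption}\label{a1}
$\|q_d\|\le\phi_{q_d}<\phi_q$, $\|\dot q_d\|\le\phi_{\dot q_d}<\phi_{\dot q}$ and $\|\ddot q_d\|\le\phi_{\ddot q_d}$.
\end{assumption}
Set $\phi_e\triangleq\phi_q-\phi_{q_d}$ and $\phi_{\dot e}\triangleq\phi_{\dot q}-\phi_{\dot q_d}$. Then $\|e\|<\phi_e$ and $\|\dot e\|<\phi_{\dot e}$ imply \eqref{state}.

\begin{assumption}\label{a2}
A function $\phi_r$ is given with
\begin{equation}
\phi_r<\min\{\dot\phi_e+\alpha\phi_e,\ \phi_{\dot e}-\alpha\phi_e\},
\label{phir}
\end{equation}
and $\|e(0)\|\le\phi_e(0)$, $\|r(0)\|<\phi_r(0)$.
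\end{assumption}
Inequality \eqref{phir} contains the gain condition $\alpha<\phi_{\dot e}/\phi_e$ of \cite{gb}. Since $\|e(0)\|=\phi_e(0)$ is allowed, we assert the strict constraints \eqref{state} for $t>0$. They also hold at $t=0$ if $\|e(0)\|<\phi_e(0)$.

The following is a quantitative form of \cite[Lemma~1]{gb}.

\begin{lemma}\label{lem}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\|r\|\le c\,\phi_r$ on $[0,T)$ for some $c\in(0,1]$. Then, on $(0,T)$,
\begin{gather}
\|e(t)\|\le c\,\phi_e(t)+\exp(-\alpha t)\|e(0)\|,\label{ebound}\\
\|e\|<\phi_e,\qquad\|\dot e\|\le\alpha\phi_e+\phi_r<\phi_{\dot e}.\label{econ}
\end{gather}
\end{lemma}
\begin{proof}
Integrating $\dot e+\alpha e=r$ and using $\|r\|<c(\dot\phi_e+\alpha\phi_e)$ gives
\[
\exp(\alpha t)\|e(t)\|<\|e(0)\|+c\big[\exp(\alpha t)\phi_e(t)-\phi_e(0)\big].
\]
This proves \eqref{ebound}. The hypothesis also holds with $c=1$, which gives $\|e\|<\phi_e$. The rest follows from $\dot e=r-\alpha e$ and \eqref{phir}.
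\end{proof}

\subsection{Error Dynamics}
In the normalized error $z\triangleq r/\phi_r$, the plant \eqref{plant} reads
\begin{gather}
\phi_rM\dot z=\tau+f,\label{zdyn}\\
f\triangleq M(\alpha\dot e-\ddot q_d-\dot\phi_rz)-V_m\dot q-G_r-F_d+d.\nonumber
\end{gather}
For $b\ge0$, define the time-dependent quantities
\begin{align*}
B(b)&\triangleq k_{m_2}(\alpha b+\phi_{\ddot q_d})+k_g+k_{f_1}\\
&\quad+(b+\phi_{\dot q_d})\big[k_{f_2}+k_v(b+\phi_{\dot q_d}+\phi_r)\big],\\
\Phi&\triangleq B(\alpha\phi_e+\phi_r)+k_{m_2}|\dot\phi_r|+\bar d .
\end{align*}
Suppose $\|z\|\le1$ and $\|e\|\le\phi_e$. With $b=\alpha\phi_e+\phi_r$ we have $\|\dot e\|\le b$ and $\|\dot q\|\le b+\phi_{\dot q_d}$. Properties~\ref{p1} and~\ref{p2} then give, term by term,
\begin{equation}
\|f\|+\phi_r\|V_m\|\le\Phi .
\label{fbound}
\end{equation}

\subsection{Saturated Control Design}
For symmetric positive-definite gains $K$ and $\Gamma$, the controller of \cite{gb} is $\tau=\tau_s$, where
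\begin{align}
\tau_a&=-Y\hat\theta-Kr+k_{m_2}\dot\phi_r\,z,\label{taua}\\
\tau_s&=\frac{\phi_\tau\,\tau_a}{\max\{\phi_\tau,\|\tau_a\|\}},\label{taus}\\
\dot{\hat\theta}&=\operatorname{proj}\left(\frac{\Gamma Y^\top r}{k_{m_2}(\phi_r^2-\|r\|^2)}\right),\quad\|\hat\theta(0)\|\le\bar\theta.\label{update}
\end{align}
The two theorems below use only two features of the projection operator \cite{lw}: it is continuous in $\hat\theta$ and in its argument, and it keeps $\|\hat\theta\|\le\bar\theta$.

Theorem~1 of \cite{gb} claims that, for $d=0$, this controller gives closed-loop stability, the constraints \eqref{state}--\eqref{input} and bounded signals. Its feasibility condition, with the coefficients $\Psi_1,\Psi_2',\Psi_3$ of \cite{gb} written out, is
\begin{align}
\phi_\tau>{}&\bar\theta\,B\big(\alpha\phi_e(0)+2\phi_r\big)+k_{m_2}|\dot\phi_r|\phi_r\nonumber\\
&+\big(\lambda_{\max}\{K\}-\lambda_{\min}\{K\}\big)\phi_r.\tag{C1}
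\end{align}

We keep \eqref{taua}--\eqref{update} and change the map from $\tau_a$ to the applied torque. Let $\chi\triangleq\sqrt{k_{m_2}/k_{m_1}}\ge1$. Choose a constant centre $z_c\in\mathbb R^n$ and a width $\epsilon>0$ with
\begin{equation}
\|z(0)-z_c\|\le\epsilon,\qquad c\triangleq\|z_c\|+\chi\epsilon<1.
\label{centre}
\end{equation}
This places no further restriction on the initial state, since one can always take $z_c=z(0)$ and $\epsilon$ small. With $\xi\triangleq z-z_c$, apply
\begin{equation}
\tau=(1-\|u\|)\,\tau_s-\phi_\tau u,\qquad u\triangleq\frac{\xi}{\max\{\epsilon,\|\xi\|\}}.
\label{new}
\end{equation}
This law is continuous and involves no online optimization. It equals $\tau_s$ at $\xi=0$ and directs the full torque against $\xi$ once $\|\xi\|\ge\epsilon$.

\subsection{Invariance Analysis for Time-Varying State Constraints}
\begin{theorem}\label{thm:main}
Consider the plant \eqref{plant} under Assumptions~\ref{a1} and~\ref{a2}, with the controller \eqref{taua}--\eqref{new}. Suppose that
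\begin{equation}
\phi_\tau(t)\ge\Phi(t)\qquad\forall t\ge0.\tag{C1$^\star$}
\end{equation}
Then closed-loop solutions exist, and each extends to $[0,\infty)$. Each satisfies the state constraints \eqref{state} for $t>0$, the input constraint \eqref{input}, and the error bounds $\|r\|\le c\,\phi_r$, \eqref{ebound} and \eqref{econ}, with $c<1$ given by \eqref{centre}. If the envelopes are bounded, then so are $q,\dot q,e,\dot e,r,\hat\theta,\tau_a$ and $\tau$.
\end{theorem}
\begin{proof}
The input constraint holds because $\|\tau\|\le(1-\|u\|)\phi_\tau+\|u\|\phi_\tau=\phi_\tau$.

Let $D$ be the open set of points $(t,q,\dot q,\hat\theta)$ with $\|\xi\|<1-\|z_c\|$. It contains the initial point by \eqref{centre}. On $D$ we have $\|\xi\|<1$ and $\|z\|<1$, so the closed-loop vector field is continuous and a local solution exists. Take any solution that is maximal in $D$, defined on $[0,T)$. By Lemma~\ref{lem}, the bound \eqref{fbound} holds along it.

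Let $W\triangleq\xi^\top M\xi$. By \eqref{zdyn}, Property~\ref{p3} and \eqref{fbound},
\begin{equation}
\tfrac12\phi_r\dot W=\xi^\top(\tau+f+\phi_rV_m\xi)\le\xi^\top\tau+\Phi\|\xi\|.
\label{key}
\end{equation}
If $W>k_{m_2}\epsilon^2$, then $\|\xi\|>\epsilon$. In that case $\xi^\top\tau=-\phi_\tau\|\xi\|$, and (C1$^\star$) gives $\dot W\le0$. Since $W(0)\le k_{m_2}\epsilon^2$, the function $W$ never exceeds this level. Hence
\[
\|\xi\|\le\chi\epsilon<1-\|z_c\|,\qquad\|z\|\le c\qquad\text{on }[0,T).
\]
Lemma~\ref{lem} now gives \eqref{ebound}, \eqref{econ} and \eqref{state}. If $T$ were finite, these bounds and $\|\hat\theta\|\le\bar\theta$ would confine the solution to a compact subset of $D$, contradicting maximality. Thus $T=\infty$.

For bounded envelopes, (C1$^\star$) also bounds $\dot\phi_r$ and $\ddot q_d$. The last assertion then follows from the bounds above and the continuity of $Y$.
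\end{proof}

\begin{remark}\label{rem:corr}
Since $B$ is increasing, (C1) implies (C1$^\star$) with $\bar d=0$ after three corrections.
\begin{enumerate}
\item[(a)] Replace $\bar\theta$ by $\max\{1,\bar\theta\}$. Properties~\ref{p1} and~\ref{p2} bound $\|Y\theta\|$, whereas \cite{gb} uses them as a bound on $\|Y\|$.
\item[(b)] Replace $|\dot\phi_r|\phi_r$ by $|\dot\phi_r|$. This is the value at $\|r\|=\phi_r$ of the term $|\dot\phi_r|\|r\|/\phi_r$ derived in \cite{gb}.
\item[(c)] Replace $\phi_e(0)$ by $\max\{\phi_e(0),\phi_e(t)\}$. The estimate $\|e(t)\|\le\|e(0)\|+\|r(t)\|/\alpha$ in \cite{gb} overlooks the past values of $r$.
\end{enumerate}
Thus Theorem~\ref{thm:main} covers all data accepted by the corrected condition. Examples~\ref{ex:a}--\ref{ex:c} show that none of the corrections can be omitted, whichever controller is used.
\end{remark}

\begin{remark}
The proof uses nothing about $\tau_s$ beyond its continuity and the bound $\|\tau_s\|\le\phi_\tau$. Safety therefore does not depend on the quality of the parameter estimate. This is why neither the parameter error nor the saturation error appears in \eqref{key}.
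\end{remark}

Closed-loop stability is not defined in \cite{gb}. The proof there concludes that the errors stay in their envelopes, which Theorem~\ref{thm:main} provides. For completeness, we also give conditions for stability in the sense of Lyapunov. Let $\tilde\theta\triangleq\theta-\hat\theta$.

\begin{coro}[Lyapunov stability]
In Theorem~\ref{thm:main}, let $d=0$, $z_c=0$ and $\inf_t\phi_r>0$, and let the envelopes be bounded. Suppose that the projection has the usual property $\tilde\theta^\top\Gamma^{-1}(\operatorname{proj}(y)-y)\ge0$. Then $(e,r,\tilde\theta)=0$ is Lyapunov stable.
\end{coro}
\begin{proof}
By Theorem~\ref{thm:main}, $Y$ is bounded uniformly over solutions and $\|\dot e\|\le\alpha\phi_e+\phi_r\|z\|$. Hence
\[
\|Y\theta\|\le B(\alpha\phi_e+\phi_r)-\alpha k_{m_2}\phi_r(1-\|z\|).
\]
On a small time-independent neighbourhood of $(z,\tilde\theta)=0$ we therefore have $\|Y\hat\theta+Kr\|\le B(\alpha\phi_e+\phi_r)$ and $\|z\|\le\min\{\epsilon,1-\epsilon\}$. There $\phi_\tau-\|\tau_a\|\ge\epsilon k_{m_2}|\dot\phi_r|$, so $\tau_s=\tau_a$, and \eqref{new} gives
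\[
z^\top(\tau-\tau_a)\le-(\phi_\tau-\|\tau_a\|)\frac{\|z\|^2}{\epsilon}\le-k_{m_2}|\dot\phi_r|\|z\|^2 .
\]
Let $V\triangleq\frac12(W+k_{m_2}\tilde\theta^\top\Gamma^{-1}\tilde\theta)$. In the identity in \eqref{key}, substitute $f+\phi_rV_mz=Y\theta-\dot\phi_rMz$. The last display absorbs the resulting term $\dot\phi_r(k_{m_2}\|z\|^2-W)$, and \eqref{taua} and \eqref{update} leave
\[
\dot V\le-z^\top Kz-\frac{\|z\|^2\,z^\top Y\tilde\theta}{\phi_r(1-\|z\|^2)}.
\]
This is nonpositive on a smaller neighbourhood. Thus $(z,\tilde\theta)$ stays small if it starts small. The same then holds for $r=\phi_rz$, and for $e$ because $\dot e=-\alpha e+r$.
\end{proof}

\subsection{A Guarantee for the Unmodified Controller}
One may instead keep $\tau=\tau_s$ and require more of the gain and the actuator. Let $k\triangleq\lambda_{\min}\{K\}$. Let $H(t)$ be a continuous upper bound for $\|\tau_a+kr\|$ over the set $\|e\|\le\phi_e$, $\|r\|\le\phi_r$, $\|\hat\theta\|\le\bar\theta$. Such a bound is available offline because $Y$ is known. Put $\mu_0\triangleq\min\{1,\phi_\tau/(k\phi_r+H)\}$.

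\begin{theorem}\label{thm:orig}
Consider the plant \eqref{plant} under Assumptions~\ref{a1} and~\ref{a2}, with $\tau=\tau_s$ given by \eqref{taua}--\eqref{update}. Suppose that
\begin{equation}
\mu_0\,(k\phi_r/\chi-H)>\Phi\qquad\forall t\ge0.\tag{C2}
\end{equation}
Then each solution extends to $[0,\infty)$ and satisfies $\|r\|<\phi_r$ and \eqref{input}, as well as \eqref{econ} and \eqref{state} for $t>0$. If the envelopes are bounded, then so are the signals listed in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Take a solution that is maximal in $\{\|z\|<1\}$, defined on $[0,T)$, and suppose $T<\infty$. By Lemma~\ref{lem}, $\|f\|\le\Phi$ and $\|\tau_a+kr\|\le H$ along it. In particular, $\tau=\mu\tau_a$ for a scalar $\mu\ge\mu_0$. By compactness of $[0,T]$, there is $\rho\in(\|z(0)\|,1)$ with $\mu_0(k\phi_r\rho/\chi-H)>\Phi$ on $[0,T]$.

Let $p\triangleq M^{-1}z$. Multiplying the inequalities $p^\top z\ge k_{m_1}\|p\|^2$ and $p^\top z\ge\|z\|^2/k_{m_2}$ gives $p^\top z\ge\|p\|\|z\|/\chi$. For $\|z\|\ge\rho$, equation \eqref{zdyn} therefore yields
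\[
\phi_rz^\top\dot z=p^\top(\mu\tau_a+f)\le\|p\|\big[\Phi-\mu(k\phi_r\rho/\chi-H)\big]<0.
\]
Hence $\|z\|\le\rho$ on $[0,T)$, and the solution can be continued, a contradiction. The other claims follow as in Theorem~\ref{thm:main}, since (C2) implies (C1$^\star$).
\end{proof}

\begin{remark}
Let $K=kI$, let the envelopes be bounded, and let $\inf_t\phi_r>0$ and $\inf_t(\phi_\tau-\chi\Phi)>0$. Then $H$ can be a constant independent of $k$, and the left side of (C2) tends uniformly to $\phi_\tau/\chi$ as $k\to\infty$. Hence (C2) holds for all large $k$. The modification \eqref{new} removes both the gain requirement and the factor $\chi$.
\end{remark}

\section{Prescribed Performance Functions as Time-Varying Constraints}
The performance functions proposed in \cite{gb} for $\phi_e$ are decreasing, so correction (c) changes nothing for them. Moreover, $B(b+\phi_r)\ge B(b)+\alpha k_{m_2}\phi_r$. For $\bar d=0$, the corrected condition (C1) therefore leaves a margin of at least $\alpha k_{m_2}\phi_r$ over (C1$^\star$). This margin suffices for convergence.

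\begin{coro}[Exponential tracking]
Let Assumptions~\ref{a1} and~\ref{a2} hold with $\phi_r$ bounded, and let $\phi_\tau\ge\Phi+\gamma k_{m_2}\phi_r$ for some $\gamma>0$. Run \eqref{taua}--\eqref{new} with $\exp(-\gamma t)\phi_r$ in place of $\phi_r$. Then \eqref{state} and \eqref{input} hold for $t>0$, and $e,\dot e\to0$ exponentially.
\end{coro}
\begin{proof}
The substitution preserves Assumption~\ref{a2} and raises $\Phi$ by at most $\gamma k_{m_2}\phi_r$. Theorem~\ref{thm:main} gives the constraints and $\|r\|\le\exp(-\gamma t)\phi_r$. Convergence follows from $\dot e=-\alpha e+r$.
\end{proof}

\begin{remark}
Saturation is not required to cease, as it is in \cite[Corollary~1]{gb}. The price is a boundary layer that shrinks in the variable $r$, so the feedback becomes increasingly sensitive to measurement noise.
\end{remark}

\section{Counterexamples}\label{sec:ex}
In all the examples $M$ is constant and $V_m,F_d,d,q_d$ vanish. Properties~\ref{p1}--\ref{p4} and Assumptions~\ref{a1} and~\ref{a2} hold by inspection.

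\begin{example}[The controller $\tau=\tau_s$ fails]
Let $G_r=0$ and
\[
M=\begin{bmatrix}1&0\\0&1600\end{bmatrix},\qquad
K=\begin{bmatrix}2&-40\\-40&3200\end{bmatrix}.
\]
Take $Y=\alpha M\dot q$, $\theta=1$, $\bar\theta=2$ and $k_{m_2}=1600$. Set the other plant constants and the reference bounds equal to $1$. Choose $\phi_r=2$, $\phi_e=3/\alpha$ and $\phi_{\dot e}=6$, so that $\phi_{\dot q}=7$. Start from $q(0)=0$ and $\dot q(0)=(0,1)^\top$.

With $A\triangleq M^{-1}K$, the unsaturated closed loop is
\begin{equation}
\ddot q=-A\dot q-\alpha(\hat\theta\dot q+Aq).
\label{lin}
\end{equation}
For $\alpha=0$, this linear equation has the solution
\begin{align*}
\dot q_1&=20\big[\exp(-t)-\exp(-3t)\big],\\
\dot q_2&=\tfrac12\big[\exp(-t)+\exp(-3t)\big],
\end{align*}
and $\dot q_1(\log2)=7.5$. By Gronwall's inequality, the solution of \eqref{lin} differs from this one by $O(\alpha)$ on $[0,\log2]$, uniformly over all measurable $\hat\theta(\cdot)$ with $|\hat\theta|\le2$. Fix $\alpha>0$ so small that $\dot q_1(\log2)>7$ for every such $\hat\theta(\cdot)$.

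The torque $\tau_a$ is uniformly bounded along these solutions. For every sufficiently large constant $\phi_\tau$, they therefore also solve the saturated plant equation. That equation is Lipschitz in $(q,\dot q)$, so its solution is unique for a given $\hat\theta(\cdot)$. For large $\phi_\tau$, condition (C1) holds as well, both as printed and as corrected. Yet every closed-loop solution either ceases to exist by $t=\log2$ or violates \eqref{state} at that time.
\end{example}

This refutes \cite[Theorem~1]{gb}. Neither a larger input bound nor another adaptive law with $|\hat\theta|\le\bar\theta$ repairs the example. The proof in \cite{gb} requires the barrier
\[
\log\frac{k_{m_2}\phi_r^2}{k_{m_2}\phi_r^2-r^\top Mr}
\]
to diverge as $\|r\|\to\phi_r$, but it stays finite wherever $r^\top Mr<k_{m_2}\|r\|^2$. Its denominator also differs from that of \eqref{update}, so the parameter error does not cancel.

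Each remaining example omits one correction of Remark~\ref{rem:corr} and makes the other two. The resulting condition holds, but \emph{no} input satisfies both \eqref{state} and \eqref{input}. We take $n=1$ and $M=K=\alpha=k_{m_1}=k_{m_2}=1$. The other plant constants and the reference bounds all equal $\delta\in(0,1]$, and $\phi_{\dot e}=\phi_e+\phi_r+\delta$. Unless stated otherwise, $G_r=0$, $\theta=1$ and $\bar\theta=2$.

\begin{example}[Correction (a) omitted]\label{ex:a}
Let $\delta=G_r=\phi_r=1$, $\phi_e=2$ and $\phi_\tau=\frac12$, with zero initial state. For $s>0$, take $Y=(\dot e-1)/s$, $\theta=s$ and $\bar\theta=2s$. The right side of the condition is a constant multiple of $s$, so the condition holds for small $s$. However, every admissible input gives $\ddot q=\tau-1\le-\frac12$, which violates the constant velocity bound.
\end{example}

\begin{example}[Correction (b) omitted]
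Let $\phi_r=\delta[1+8\exp(-t/\delta)]$, $\phi_e=10\delta$, $q(0)=-9\delta$ and $\dot q(0)=17\delta$. Since $|\dot\phi_r|\phi_r\le72\delta$, the condition holds with $\phi_\tau=C\delta$ for some $C$ independent of $\delta$. For small $\delta$, every admissible input gives
\[
\dot q(\delta)\ge17\delta-C\delta^2>16\delta>\delta[13+8\exp(-1)]=\phi_{\dot q}(\delta).
\]
\end{example}

\begin{example}[Correction (c) omitted]\label{ex:c}
Let $\phi_r=\exp(-20t)+\delta$, $\phi_e=t\exp(-t)+2\delta$, $q(0)=0$ and $\dot q(0)=1$. The condition holds with $\phi_\tau=24\exp(-20t)+C\delta$ for some $C$ independent of $\delta$. The function $h\triangleq(1-20t)\dot q+20q$ satisfies $h(0)=1$ and $\dot h=(1-20t)\tau$. Since $\int_0^\infty|1-x|\exp(-x)\,dx=2\exp(-1)$, every admissible input gives
\[
h(20)\ge1-2.4\exp(-1)-O(\delta)>0.1
\]
for small $\delta$. On the other hand, \eqref{state} would give
\[
|h(20)|\le399\,\phi_{\dot q}(20)+20\,\phi_q(20)\le10^{-4}+O(\delta),
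\]
a contradiction.
\end{example}

\section{Conclusion}
The constrained tracking theorem of \cite{gb} fails as printed, both in its controller and in its feasibility condition. With the saturation map \eqref{new} and the condition (C1$^\star$), constraint satisfaction follows from the invariance of one small energy ellipsoid, as does boundedness of the signals when the envelopes are bounded. The plants, initial conditions and gains are those of the original statement. The original controller can be retained under the stronger condition (C2).

\begin{thebibliography}{99}
\bibitem{gb} P. Ghosh and S. Bhasin, ``Adaptive tracking control of Euler-Lagrange systems with time-varying state and input constraints,'' arXiv:2603.08307, version of March 2026.
\bibitem{blf} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, no.~4, pp.~918--927, 2009.
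\bibitem{tvblf} K. P. Tee, B. Ren, and S. S. Ge, ``Control of nonlinear systems with time-varying output constraints,'' \emph{Automatica}, vol.~47, no.~11, pp.~2511--2516, 2011.
\bibitem{acc} P. Ghosh and S. Bhasin, ``Adaptive tracking control of uncertain Euler-Lagrange systems with state and input constraints,'' in \emph{Proc. American Control Conf.}, 2023, pp.~4229--4234.
\bibitem{cl} M. Corless and G. Leitmann, ``Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~5, pp.~1139--1144, 1981.
\bibitem{ss} J.-J. E. Slotine and S. S. Sastry, ``Tracking control of non-linear systems using sliding surfaces, with application to robot manipulators,'' \emph{Int. J. Control}, vol.~38, no.~2, pp.~465--492, 1983.
\bibitem{sl} J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robotics Research}, vol.~6, no.~3, pp.~49--59, 1987.
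\bibitem{us} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996, pp.~4591--4596.
\bibitem{kashyap} C. S. Kashyap \emph{et al.}, ``Periodic event-triggered prescribed time control of Euler-Lagrange systems under state and input constraints,'' arXiv:2510.02769, 2025.
\bibitem{bold} L. Bold, L. Lanza, and K. Worthmann, ``Two-component controller design to safeguard data-driven predictive control,'' arXiv:2505.19131, 2025.
\bibitem{hopfe} N. Hopfe, A. Ilchmann, and E. P. Ryan, ``Funnel control with saturation: Linear MIMO systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~2, pp.~532--538, 2010.
\bibitem{das} R. Das and P. Jagtap, ``Prescribed performance control of unknown Euler-Lagrange systems under input constraints,'' arXiv:2507.01426, 2025.
\bibitem{dong} Y. Dong, Z. Guo, and T. Berger, ``Prescribed-performance tracking under limited and degraded actuation,'' arXiv:2611.40837, 2026.
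\bibitem{lw} E. Lavretsky and K. A. Wise, ``Robust adaptive control,'' in \emph{Robust and Adaptive Control: With Aerospace Applications}. Springer, 2012, pp.~317--353.
\end{thebibliography}
\end{document}
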